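\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bfE}{\mathbf E}
\newcommand{\bfe}{\mathbf e}
\newcommand{\bfn}{\mathbf n}
\newcommand{\bfR}{\mathbf R}
\newcommand{\ex}{\widehat{\mathbf x}}
\newcommand{\C}{\mathbb C}

\begin{document}

\title{A short proof of the limiting convergence factor of a Schwarz method for Maxwell's equations in a waveguide}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a waveguide is cut into $N$ equal overlapping pieces, the one-level Schwarz method for the time-harmonic Maxwell equations acts on each mode through a non-Hermitian block Toeplitz matrix with two complex coefficients $a$ and $b$. A theorem of Dolean, Tonnoir and Tournier states that, for nonzero $a$ and $b$, its spectral radius tends to $\max(|a+b|,|a-b|)$ as $N\to\infty$. It rests on an earlier analysis of the whole limiting spectrum. We give a direct proof in less than a page. The parallelogram law gives the upper bound, and one explicit eigenvector, whose frequency comes from the implicit function theorem, gives the lower bound. The proof only requires $a\neq0$, and shows that for fixed $a$ and $b$ the distance to the limit is $O(N^{-2})$. For impedance or perfectly matched layer (PML) transmission conditions, away from cut-off and with well-posed local problems, we deduce that if every mode has a limiting factor below one, then the interface error contracts at a rate independent of both $N$ and the mode.

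\medskip
\noindent\textbf{Keywords} Maxwell's equations $\cdot$ Schwarz methods $\cdot$ Weak scalability $\cdot$ Waveguides $\cdot$ Block Toeplitz matrices $\cdot$ Spectral radius
\end{abstract}

\section{Introduction}

Time-harmonic electromagnetic problems lead to large non-Hermitian systems, for which domain decomposition is a standard source of parallel solvers. In a long waveguide, one would like the convergence factor to stay away from one when more and more subdomains of a fixed size are added. This property is called weak scalability.

That one-level Schwarz methods can have this property on chains of subdomains was observed in computational chemistry \cite{CMS} and proved for elliptic problems in \cite{CG,CCGV}. The description of the algorithm by a matrix acting on interface data, which we use below, comes from \cite{CCGV}. For wave problems we refer to the survey \cite{GZ} and to the convergence analyses \cite{GGGLS,CGSY}. Norm bounds and block Toeplitz theory have also been applied recently to time-parallel Schwarz methods \cite{LV}.

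Dolean, Tonnoir and Tournier \cite{DTT} treat Maxwell's equations in a waveguide of general cross-section. They reduce the iteration, for each mode, to a $2N\times2N$ matrix $I_N(a,b)$, and their main theorem is the formula
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\rho\bigl(I_N(a,b)\bigr)=\max\bigl(|a+b|,|a-b|\bigr)
\qquad(a\neq0,\ b\neq0),
\end{equation}
together with weak scalability when this limit is below one for all modes. They obtain it by invoking the work of Bootland, Dolean, Kyriakis and Pestana \cite{BDKP}. The argument there starts from a three-term recurrence for the characteristic polynomials. A generating function and a $q$-discriminant lead to an auxiliary polynomial, whose roots are located by Rouch\'e's theorem in three separate cases. This confines the limiting spectrum to a curve and two possible outliers \cite[Theorem~2.2]{BDKP}, and a further lemma passes to the spectral radius \cite[Lemma~3.2]{BDKP}.

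Our starting point is that \eqref{eq:main} requires only one eigenvalue. The right-hand side bounds the Euclidean norm of the matrix for every $N$, so it suffices to exhibit an eigenvalue that almost attains this bound. We write down its eigenvector, which consists of a sine wave vanishing at the left end of the guide and its mirror image vanishing at the right end.

Both halves of the argument have antecedents. The norm bound is already noted in \cite[Section~2]{BDKP}, as a consequence of a cited estimate; we prove it in one line. The frequency of our sine wave solves $\pm a\sin N\theta=b\sin\theta$. Equations of this form are known for quantum walks with absorbing ends, whose matrices have the same block pattern but are built from a \emph{unitary} $2\times2$ block. W\'ojcik and Dorfman \cite[Section~IV.B]{WD} derive one with transfer matrices. Kuklinski \cite[Section~3]{K} derives one from the characteristic polynomial, expands its roots near multiples of $\pi/N$, and finds approximately sinusoidal eigenvectors. What we add is an exact form of the eigenvector that is checked by a single trigonometric identity for arbitrary complex coefficients, and its use with the norm bound to prove \eqref{eq:main}. Our results are the following.
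\begin{itemize}
\item We prove \eqref{eq:main} without determinants, transfer matrices, root counting or Toeplitz theory. The only analytic tool is the implicit function theorem for one scalar equation.
\item The same proof removes the assumption $b\neq0$ and gives the rate $O(N^{-2})$ for fixed $a\neq0$ and $b$. This exponent cannot be improved in general.
\item If the limiting factor of a mode is below one, its interface error decreases by at least this factor at every iteration, for every $N$. If this holds for all modes, with overlap and impedance or PML conditions, then one factor below one serves for all of them. As in \cite{DTT}, cut-off frequencies and singular local problems are excluded.
\end{itemize}

Section~\ref{sec:modal} recalls the waveguide modes. Section~\ref{sec:DD} defines the algorithm, rederives its iteration matrix so that no lemma of \cite{DTT} is needed, and proves the theorem. A reader interested only in \eqref{eq:main} needs just Definition~\ref{def:matrix} and Section~\ref{sec:proof}.

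\section{Modes of the waveguide}
\label{sec:modal}

Let $S\subset\mathbb R^2$ be a bounded connected Lipschitz domain and let $k\in\C\setminus\{0\}$. In the guide $\mathbb R\times S$, with axis $\ex=(1,0,0)^t$, the electric field satisfies
\begin{equation}\label{eq:maxwell}
\nabla\times\nabla\times\bfE-k^2\bfE=\mathbf 0,
\qquad
\bfE\times\bfn=\mathbf 0\quad\text{on }\mathbb R\times\partial S.
\end{equation}
Each mode is built from a nonconstant function $\varphi(y,z)$ with $-\Delta\varphi=\nu\varphi$ in $S$, and from an amplitude $u(x)$ with
\[
u''+\beta^2u=0,\qquad\beta^2=k^2-\nu.
\]
We assume that $\beta\neq0$ for all modes (no cut-off). We take $\operatorname{Im}\beta\ge0$, and $\beta>0$ when it is real. There are three classical families, each with a transverse profile $\bfe$ and a constant $\kappa$.

\paragraph{TE modes.} Here $\varphi$ is a Neumann eigenfunction, and
\[
\bfe=\ex\times\nabla\varphi,\qquad\bfE=u\,\bfe,\qquad\kappa=1.
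\]

\paragraph{TM modes.} Here $\varphi$ is a Dirichlet eigenfunction, and
\[
\bfe=\nabla\varphi,\qquad\bfE=u\,\bfe-\frac{\nu}{\beta^2}\,u'\varphi\,\ex,\qquad
\kappa=1+\frac{\nu}{\beta^2}=\frac{k^2}{\beta^2}.
\]

\paragraph{TEM modes.} Here $\nu=0$, $\varphi$ is constant on each component of $\partial S$, and
\[
\bfe=\nabla\varphi,\qquad\bfE=u\,\bfe,\qquad\kappa=1.
\]

In each case $\nabla\cdot\bfE=0$, $\Delta\bfE=-k^2\bfE$, and $\bfE$ is normal to the wall, so \eqref{eq:maxwell} holds. Since $(\nabla\times\bfE)\times\ex=(0,\ \partial_xE_y-\partial_yE_x,\ \partial_xE_z-\partial_zE_x)^t$, the traces on a cross-section with normal $\bfn=\pm\ex$ are
\begin{equation}\label{eq:traces}
\bfE\times\bfn=u\,(\bfe\times\bfn),
\qquad
((\nabla\times\bfE)\times\bfn)\times\bfn=\pm\kappa u'\,(\bfe\times\bfn).
\end{equation}
We number the modes of all three families by one index $i$, so that $\nu_i\to\infty$, and we set $\eta_i=\imath\beta_i\kappa_i$. The index is dropped when the mode is fixed.

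\begin{remark}\label{rem:basis}
It is classical that the profiles $\bfe_i$ can be chosen to form an orthonormal basis of the transverse fields $L^2(S;\C^2)$; see for instance \cite{CD} on the completeness of the three families. As in \cite{DTT}, fields are understood as superpositions of modes. We use orthonormality only to interpret the norm in Corollary~\ref{cor:uniform}.
\end{remark}

\section{The Schwarz algorithm and its convergence}
\label{sec:DD}

Fix $L>0$ and $\delta>0$, and put $W=L+2\delta$. We consider $N\ge2$ subdomains
\[
\Omega_l=[x_l-W/2,\,x_l+W/2]\times S,\qquad x_l=l(L+\delta),\qquad l=1,\dots,N,
\]
so that neighbors overlap over a length $\delta$. Given a transmission operator $\mathcal T$, let
\[
\mathcal B(\bfE)=((\nabla\times\bfE)\times\bfn)\times\bfn+\mathcal T(\bfE\times\bfn).
\]

\begin{definition}[Schwarz iteration for the error]
For $n\ge1$, the field $\bfE^{n,l}$ solves \eqref{eq:maxwell} in $\Omega_l$, with $\mathcal B(\bfE^{n,l})=\mathcal B(\bfE^{n-1,l-1})$ on the left face and $\mathcal B(\bfE^{n,l})=\mathcal B(\bfE^{n-1,l+1})$ on the right face. Here $\bfn$ is the outward normal of $\Omega_l$, and $\bfE^{n-1,0}=\bfE^{n-1,N+1}=\mathbf 0$.
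\end{definition}

\subsection{Impedance and PML conditions}

We assume that $\mathcal T$ is diagonal on the modes, that is, $\mathcal T(\bfe_i\times\bfn)=\lambda_i\,(\bfe_i\times\bfn)$. The two operators considered in \cite{DTT} are given by the symbols
\begin{align}
\lambda_i&=-\imath k&&\text{(impedance)},\label{eq:imp}\\
\lambda_i&=-\eta_i\,\frac{1+\tau_i}{1-\tau_i},\qquad\tau_i=e^{2\imath\beta_i(1+\imath\sigma)\ell}\neq1&&\text{(PML)},\label{eq:pml}
\end{align}
where $\ell>0$ is the width of the layer and $\sigma>0$ its strength. By \eqref{eq:traces}, on a single mode and for $\bfn=\pm\ex$,
\[
\mathcal B(\bfE)=(B^\pm u)\,(\bfe\times\bfn),\qquad B^\pm u:=\pm\kappa u'+\lambda u.
\]
The iteration therefore acts separately on the amplitude of each mode.

\subsection{Analysis of the iteration}

\subsubsection{The block Toeplitz matrix of a mode}

\begin{definition}[Iteration matrix]\label{def:matrix}
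For $a,b\in\C$, the matrix $I_N=I_N(a,b)$ maps $\bfR=(p_1,q_1,\dots,p_N,q_N)^t\in\C^{2N}$ to the vector with entries $\tilde p_1=\tilde q_N=0$ and
\begin{equation}\label{eq:matrix}
\tilde p_{l+1}=bp_l+aq_l\quad(1\le l<N),
\qquad
\tilde q_{l-1}=ap_l+bq_l\quad(1<l\le N).
\end{equation}
\end{definition}

Thus $I_N$ is block tridiagonal, with zero diagonal blocks, subdiagonal blocks
$\left[\begin{smallmatrix}b&a\\0&0\end{smallmatrix}\right]$ and superdiagonal blocks
$\left[\begin{smallmatrix}0&0\\a&b\end{smallmatrix}\right]$. The matrix denoted by $I^{\rm T}(i)$ in \cite{DTT} is $I_N(a,b)$ with
\begin{equation}\label{eq:ab}
a=\frac{(\lambda^2-\eta^2)\bigl(e^{\imath\beta(L+\delta)}-e^{-\imath\beta(L+\delta)}\bigr)}{D},
\qquad
b=\frac{(\lambda+\eta)^2e^{\imath\beta\delta}-(\lambda-\eta)^2e^{-\imath\beta\delta}}{D},
\end{equation}
where $D=(\lambda+\eta)^2e^{\imath\beta W}-(\lambda-\eta)^2e^{-\imath\beta W}$. We assume $D\neq0$ for every mode, as is needed for these coefficients to exist. The next statement is due to \cite{DTT}; we check it by splitting amplitudes into even and odd parts.

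\begin{proposition}[Iteration on interface data]\label{prop:iteration}
Fix a mode with $D\neq0$. Its local problems are uniquely solvable. If $u^{n,l}$ is its amplitude in $\bfE^{n,l}$, then the vector $\bfR^n$ with entries
\[
p_l=B^-u^{n,l}(x_l-W/2),\qquad q_l=B^+u^{n,l}(x_l+W/2)
\]
satisfies $\bfR^{n+1}=I_N(a,b)\,\bfR^n$ for $n\ge1$, with $a$ and $b$ given by \eqref{eq:ab}.
\end{proposition}

\begin{proof}
Translate so that $x_l=0$. An amplitude $u$ in $\Omega_l$ has the incoming data $(p_l,q_l)=(B^-u(-W/2),B^+u(W/2))$. It passes to its neighbors the outgoing data $(\tilde p_{l+1},\tilde q_{l-1})=(B^-u(L/2),B^+u(-L/2))$. For $s=\pm1$, set
\[
v_s(x)=e^{\imath\beta x}+se^{-\imath\beta x},
\qquad
g_s(x)=(\lambda+\eta)e^{\imath\beta x}+s(\lambda-\eta)e^{-\imath\beta x}.
\]
The functions $v_{\pm1}$ form a basis of the amplitudes, and $B^+v_s(x)=g_s(x)$, $B^-v_s(x)=sg_s(-x)$. Hence $v_s$ has incoming data $g_s(W/2)\,(s,1)$ and outgoing data $g_s(-L/2)\,(s,1)$. Multiplying out gives
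\[
g_s(W/2)\,g_{-s}(W/2)=D,\qquad g_s(-L/2)\,g_{-s}(W/2)=D\,(b+sa).
\]
By the first identity $g_{\pm1}(W/2)\neq0$, so each pair of incoming data comes from exactly one amplitude. The map from incoming to outgoing data multiplies $(s,1)$ by
\begin{equation}\label{eq:ratio}
\frac{g_s(-L/2)}{g_s(W/2)}=b+sa,\qquad s=\pm1.
\end{equation}
Its matrix is therefore $\left[\begin{smallmatrix}b&a\\a&b\end{smallmatrix}\right]$, which is \eqref{eq:matrix}. The conditions at the two ends of the guide give $\tilde p_1=\tilde q_N=0$.
\end{proof}

\subsubsection{The limit of the spectral radius}
\label{sec:proof}

We now prove the main theorem. The argument uses only Definition~\ref{def:matrix}, so it applies at once to TE, TM and TEM modes and to every diagonal transmission operator.

\begin{theorem}[Limiting convergence factor]\label{thm:main}
Let $a,b\in\C$ and $\gamma=\max(|a+b|,|a-b|)$.
\begin{enumerate}
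\item[(a)] For every $N\ge2$, we have $\rho(I_N)\le\|I_N\|_2\le\gamma$.
\item[(b)] If $a\neq0$, then $\displaystyle\lim_{N\to\infty}\rho(I_N)=\gamma$. More precisely, $\gamma-\rho(I_N)=O(N^{-2})$, with a constant depending on $a$ and $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Upper bound.} For $p,q\in\C$, the parallelogram law, used twice, gives
\[
|bp+aq|^2+|ap+bq|^2
=\tfrac12|a+b|^2|p+q|^2+\tfrac12|a-b|^2|p-q|^2
\le\gamma^2\bigl(|p|^2+|q|^2\bigr).
\]
Summing over the pairs $(p_l,q_l)$ and using \eqref{eq:matrix}, we get $\|I_N\bfR\|_2\le\gamma\|\bfR\|_2$. This proves (a).

\smallskip
\noindent\textbf{An eigenvector.} Choose $s=\pm1$ with $|b+sa|=\gamma$. Suppose that $\theta\in\C$ satisfies
\begin{equation}\label{eq:theta}
sa\sin N\theta=b\sin\theta,\qquad\sin\theta\neq0,
\end{equation}
and put
\[
p_l=\sin\bigl((l-1)\theta\bigr),\qquad q_l=s\sin\bigl((N-l)\theta\bigr),\qquad\zeta=b\cos\theta-sa\cos N\theta.
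\]
For every integer $j$, the subtraction formula for the sine and \eqref{eq:theta} give
\[
b\sin\bigl((j-1)\theta\bigr)+sa\sin\bigl((N-j)\theta\bigr)
=\zeta\sin j\theta+(sa\sin N\theta-b\sin\theta)\cos j\theta
=\zeta\sin j\theta.
\]
For $j=l$, this reads $bp_l+aq_l=\zeta p_{l+1}$. For $j=N+1-l$, after multiplication by $s$, it reads $ap_l+bq_l=\zeta q_{l-1}$. Since $p_1=q_N=0$ and $p_2=\sin\theta\neq0$, the number $\zeta$ is an eigenvalue of $I_N$.

\smallskip
\noindent\textbf{Choice of $\theta$.} The entire function $F(w,h)=sa\sin w-b\sin(hw)$ satisfies $F(\pi,0)=0$ and $\partial_wF(\pi,0)=-sa\neq0$. By the implicit function theorem, the equation $F(w,h)=0$ has a complex solution $w(h)=\pi+O(h)$ for small $h$. Take $\theta=w(1/N)/N$. For large $N$ we have $0<|\theta|<\pi$, so \eqref{eq:theta} holds. Moreover $\theta=O(1/N)$ and $N\theta=\pi+O(1/N)$, whence
\[
\zeta=b\cos\theta-sa\cos N\theta=b+sa+O(N^{-2}).
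\]
Thus $\gamma\ge\rho(I_N)\ge|\zeta|=\gamma+O(N^{-2})$, which proves (b).
\end{proof}

\subsubsection{Weak scalability}

Let $a_i,b_i$ be the coefficients \eqref{eq:ab} of mode $i$, let $\bfR^n_i$ be its interface vector, and set $\gamma_i=\max(|a_i+b_i|,|a_i-b_i|)$. Part (a) below is the scalability assertion of the theorem of \cite{DTT}, read mode by mode. Part (b) shows that, for the transmission conditions of that paper, it also holds uniformly over the infinitely many modes.

\begin{corollary}[Contraction independent of $N$]\label{cor:uniform}
Assume that $\beta_i\neq0$, $D_i\neq0$ and $\gamma_i<1$ for every mode $i$.
\begin{enumerate}
\item[(a)] For all $i$, $N\ge2$ and $n\ge1$, we have $\|\bfR_i^{n+1}\|_2\le\gamma_i\|\bfR_i^n\|_2$.
\item[(b)] For the conditions \eqref{eq:imp} or \eqref{eq:pml} and overlap $\delta>0$, the number $\gamma_*=\sup_i\gamma_i$ is smaller than one, and for all $N\ge2$ and $n\ge1$,
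\[
\sum_i\|\bfR_i^{n+1}\|_2^2\le\gamma_*^2\sum_i\|\bfR_i^n\|_2^2.
\]
\end{enumerate}
\end{corollary}

By Remark~\ref{rem:basis}, the sum on the right is the squared $L^2$ norm of the data $\mathcal B(\bfE^{n,l})$ over the end faces of all subdomains.

\begin{proof}
Both inequalities follow from Proposition~\ref{prop:iteration} and Theorem~\ref{thm:main}(a). To obtain $\gamma_*<1$, it suffices to show that $\gamma_i\to0$. Since $\beta_i^2=k^2-\nu_i$ and $\nu_i\to\infty$, we have $\operatorname{Im}\beta_i\to\infty$ and $\operatorname{Re}\beta_i\to0$. For large $i$, set $r_i=(\lambda_i+\eta_i)/(\lambda_i-\eta_i)$. With impedance conditions, $r_i=(k-\beta_i)/(k+\beta_i)$ for TE modes and $r_i=(\beta_i-k)/(\beta_i+k)$ for TM modes. With PML conditions, $r_i=\tau_i\to0$. In all cases $r_i$ is well defined and bounded for large $i$, and \eqref{eq:ratio} gives
\[
b_i+sa_i=e^{\imath\beta_i\delta}\,\frac{sr_i+e^{\imath\beta_iL}}{1+sr_ie^{\imath\beta_iW}}\longrightarrow0,
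\qquad s=\pm1.\qedhere
\]
\end{proof}

\subsection{Illustration on three exact cases}

The following cases show the role of the assumptions and the sharpness of the rate in Theorem~\ref{thm:main}.

\paragraph{No reflection: $a=0$.} By \eqref{eq:matrix}, each iteration moves the entries $p_l$ one step to the right and the entries $q_l$ one step to the left. Hence $I_N^N=0$, as noted in \cite{DTT} for transparent conditions, while $\gamma=|b|$. The assumption $a\neq0$ therefore cannot be removed from part (b).

\paragraph{No transmission: $b=0$.} Now $\theta=\pi/N$ solves \eqref{eq:theta} exactly and gives $\zeta=sa$. Thus $\rho(I_N)=|a|=\gamma$ for every $N\ge2$.

\paragraph{Equal coefficients: $a=b\neq0$.} Here $I_N=XY$, where $Y\bfR=(p_l+q_l)_{1\le l\le N}$ and $X$ maps $t\in\C^N$ to the pairs $(at_{l-1},at_{l+1})$, with $t_0=t_{N+1}=0$. The nonzero eigenvalues of $I_N$ are those of $YX$, which is tridiagonal with zero diagonal and off-diagonal entries $a$. Hence
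\[
\rho(I_N)=2|a|\cos\frac{\pi}{N+1}=\gamma\cos\frac{\pi}{N+1},
\]
and the distance to the limit is exactly of order $N^{-2}$.

\begin{thebibliography}{99}

\bibitem{BDKP}
N. Bootland, V. Dolean, A. Kyriakis, and J. Pestana,
\emph{Analysis of parallel Schwarz algorithms for time-harmonic problems using block Toeplitz matrices},
Electron. Trans. Numer. Anal., 55 (2022), pp.~112--141. Numbering as in arXiv:2006.08801.

\bibitem{CMS}
E. Canc\`es, Y. Maday, and B. Stamm,
\emph{Domain decomposition for implicit solvation models},
J. Chem. Phys., 139 (2013), 054111.

\bibitem{CGSY}
L. Cen, S. Gong, E. A. Spence, and Y. Yu,
\emph{Convergence of parallel overlapping domain decomposition methods with impedance boundary conditions for time-harmonic Maxwell equations in heterogeneous media},
arXiv:2606.04982, 2026.

\bibitem{CCGV}
F. Chaouqui, G. Ciaramella, M. J. Gander, and T. Vanzan,
\emph{On the scalability of classical one-level domain-decomposition methods},
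Vietnam J. Math., 46 (2018), pp.~1053--1088.

\bibitem{CG}
G. Ciaramella and M. J. Gander,
\emph{Analysis of the parallel Schwarz method for growing chains of fixed-sized subdomains: Part I},
SIAM J. Numer. Anal., 55 (2017), pp.~1330--1356.

\bibitem{CD}
M. Costabel and M. Dauge,
\emph{Maxwell eigenmodes in product domains},
arXiv:1809.01509, 2018.

\bibitem{DTT}
V. Dolean, A. Tonnoir, and P.-H. Tournier,
\emph{Modal analysis of a domain decomposition method for Maxwell's equations in a waveguide},
arXiv:2502.15548, 2025.

\bibitem{GZ}
M. J. Gander and H. Zhang,
\emph{Schwarz methods by domain truncation},
Acta Numer., 31 (2022), pp.~1--134.

\bibitem{GGGLS}
S. Gong, M. J. Gander, I. G. Graham, D. Lafontaine, and E. A. Spence,
\emph{Convergence of parallel overlapping domain decomposition methods for the Helmholtz equation},
Numer. Math., 152 (2022), pp.~259--306.

\bibitem{K}
P. Kuklinski,
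\emph{Conditional probability distributions of finite absorbing quantum walks},
arXiv:1909.12680, 2019.

\bibitem{LV}
L.-D. Lu and T. Vanzan,
\emph{Weak scalability of time parallel Schwarz methods for parabolic optimal control problems},
arXiv:2603.07768, 2026.

\bibitem{WD}
D. K. W\'ojcik and J. R. Dorfman,
\emph{Quantum multibaker maps: extreme quantum regime},
arXiv:cond-mat/0203494, 2002.

\end{thebibliography}

\end{document}
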